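# On the Polynomial Solvability of Linear Multilevel Programs with Rank-One Coupling, Planners of Bounded Size, and Unique Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many hierarchies, earlier planners affect the constraints of later planners through a single number. We study linear multilevel programs with this property, called rank-one coupling. We assume that each planner controls a bounded number of variables and that the optimal responses of the followers are unique. The number of levels is part of the input. For Benson's problem, in which the followers are myopic, we give a strongly polynomial algorithm, although the problem may be unbounded and its feasible set may have exponentially many components. For the problem in which every planner anticipates all later planners, we assume also that the constraint set is compact. We bound the number of affine pieces of each follower's response by his own dimensions alone, and we derive a polynomial algorithm. Both problems become NP-hard if rank two is allowed, if the bound on the number of variables is removed, or if uniqueness is dropped.

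**Key Words.** Linear multilevel programming, polynomial algorithms, dynamic programming, piecewise affine maps, computational complexity.

## 1. Introduction

A budget that passes down an administration, or the water that passes down a river, is handled by a long sequence of decision makers. Each receives some quantity, solves a small problem of his own, and leaves some quantity to his successor. Such a hierarchy is deep, but its levels are only thinly linked.

Two linear models describe this situation. In the model of Benson (Ref. 1), the constraints are block triangular. The objective of the first planner, or leader, involves all of the variables. Each later planner, or follower, is myopic: he optimizes a function of his own variables subject to his own constraints, and his optimal solution is assumed to be unique. In the model of Bard (Ref. 2) and Jeroslow (Ref. 3), every planner may care about, and must anticipate, all later decisions.

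Most of what is known about the complexity of these models is negative. Jeroslow (Ref. 3) proved that the anticipatory problem with $n$ levels is $\Sigma^p_{n-1}$-hard, and Sugishita and Carvalho (Ref. 4) proved completeness for each fixed $n$. With two levels, it is already NP-complete to detect unboundedness (Ref. 5), and optimization is NP-hard even if the leader has one variable (Ref. 6).

The principal positive results concern two levels. Liu and Spencer (Ref. 7) and Deng (Ref. 8) treated a fixed number of follower variables, and Ketkov and Prokopyev (Ref. 9) treated a fixed number of follower constraints. Buchheim and Duer (Ref. 10) determined the parameterized complexity of these cases. All of these results limit the size of the entire problem below the leader, so that its bases can be enumerated. They do not apply to a long chain of small followers, whose joint response can have exponentially many affine pieces.

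Benson's triangular formulation suggests a different question. Is a hierarchy of arbitrary depth tractable if only one number passes from each level to the levels below it? We show that it is, provided that each planner has a bounded number of variables and that responses are unique. This holds for Benson's model and, when the constraint set is compact, for the anticipatory model. To our knowledge, these are the first polynomial algorithms for a class of linear multilevel programs in which the number of levels is unrestricted and the joint response can have exponential size.

Two facts underlie the algorithms. First, the leader's payoff can have exponentially many pieces as a function of his decision, but his best payoff as a function of the *last* number transmitted has only polynomially many. Second, a planner whose response is always unique has a simple response, however complicated the behavior that he anticipates.

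Section 2 defines the two problems and the coupling rank. Sections 3 and 4 treat the myopic and the anticipatory case, respectively. Section 5 shows that the assumptions on rank, size, and uniqueness are each needed, unless P = NP.

## 2. Basic Definitions and Preliminaries

For $i=1,\dots,n$, planner $i$ controls $x^i\in R^{m_i}$ and has the $k_i\ge1$ constraints

$$B^{i1}x^1+\cdots+B^{ii}x^i\le b^i. \tag{1}$$

Let $X$ be the set of all $x=(x^1,\dots,x^n)$ that satisfy (1) for every $i$, and let $m=\max_i m_i$. All data are rational. A piecewise affine function always has finitely many pieces. A *breakpoint* is an interior point of its domain near which it is not affine.

**The myopic problem.** Let $F$ be the set of $x\in X$ such that, for each $i\ge2$, the vector $x^i$ maximizes $\langle a^{ii},\cdot\rangle$ subject to (1), with $x^1,\dots,x^{i-1}$ held fixed. Problem (LMPP) of Ref. 1 is to maximize $\sum_j\langle a^{1j},x^j\rangle$ over $F$. The following assumption is Benson's.

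**Assumption U1.** For each $i\ge2$ and all $x^1,\dots,x^{i-1}$ for which the linear program of planner $i$ is feasible, this program has exactly one optimal solution.

**The anticipatory problem.** Put $F_{n+1}=X$. For $i=n,\dots,1$, let $F_i$ be the set of $x\in F_{i+1}$ that maximize $\sum_{j\ge i}\langle a^{ij},x^j\rangle$ among the points of $F_{i+1}$ with the same first $i-1$ blocks. Problem (AMPP) is to find a point of $F_1$.

**Assumption U2.** The set $X$ is nonempty and compact. For each $i\ge2$, no two distinct points of $F_i$ have the same first $i-1$ blocks.

Both assumptions concern all earlier decisions, not only optimal ones. Neither requires the leader's solution to be unique. Our algorithms rely on these assumptions and do not test them.

For $1\le i<n$, let $H_i$ be the block matrix $(B^{pj})_{p>i,\ j\le i}$. It records how the first $i$ planners affect the constraints of the others. The *coupling rank* is

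$$\rho=\max_i\operatorname{rank}H_i.$$

For example, $\rho\le1$ if each planner has one variable and his constraints involve only that variable and his predecessor's. The same is true if planners of any size interact only through the current level of one stock. The coupling rank does not depend on the objective functions.

**Example 2.1.** The leader chooses $u_0\in[-2^q,2^q]$. For $j=1,\dots,q$, a follower minimizes $u_j$ subject to $u_j\ge\pm u_{j-1}-2^{q-j}$, so that

$$u_j=|u_{j-1}|-2^{q-j}. \tag{2}$$

As a function of $u_0$, the variable $u_q$ has $2^q$ affine pieces. Add a last planner whose constraints require both $u_q$ and his own variable to be zero. Then $\rho=1$, and Assumption U1 holds.

Solving (2) backward from $u_q=0$ gives $u_{j-1}=\pm(u_j+2^{q-j})$. By induction, $|u_j|\le2^{q-j}-1$, so that $|u_{j-1}|\ge1$ and both signs are possible. Hence $F$ consists of exactly $2^q$ points, one for each sign pattern of $(u_0,\dots,u_{q-1})$.

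In particular, the connectedness of $F$ asserted in Theorem 3.3 of Ref. 1 can fail when $n\ge3$. A later planner's constraints can act like the coupling constraints of a bilevel program, which are known to cause disconnectedness (Ref. 15).

We close this section with two standard facts. The first is the state representation of a quasiseparable matrix (Ref. 14).

**Lemma 2.1.** If $\rho\le1$, one can compute, in strongly polynomial time, scalars $\alpha_i$ and vectors $v^i,w^i$ such that, with

$$s_0=0,\qquad s_i=\alpha_is_{i-1}+\langle w^i,x^i\rangle,$$

constraint (1) reads $B^{ii}x^i\le b^i-s_{i-1}v^i$. Moreover, $s_n\equiv0$, and $v^i=0$ whenever the linear function $s_{i-1}$ of $x$ is identically zero.

**Proof.** For $1\le i<n$, let $h_i$ be a nonzero row of $H_i$, or zero if $H_i=0$. Let $s_i=\langle h_i,(x^1,\dots,x^i)\rangle$. For $i\ge2$, each row of $(B^{i1},\dots,B^{i,i-1})$ is a row of $H_{i-1}$. The first $i-1$ blocks of a nonzero $h_i$ also form such a row. All of these rows are multiples of $h_{i-1}$. The multipliers, taken to be zero if $h_{i-1}=0$, give $v^i$ and $\alpha_i$. The last block of $h_i$ is $w^i$. Finally, set $\alpha_1,v^1,\alpha_n,w^n$ equal to zero. □

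We call $s_i=s_i(x)$ the *state* after level $i$.

**Lemma 2.2.** Fix $m$. Consider the program $\max\{\langle a,y\rangle\mid By\le b-sv\}$, with at most $m$ variables and $k$ constraints. Let $D$ be the closed interval of values of $s$ for which it is feasible. In strongly polynomial time, one can test whether its dual is feasible and, if so, cover $D$ by at most $k^m$ closed subintervals, each equipped with an optimal solution that is affine in $s$.

**Proof.** By Carathéodory's theorem, dual feasibility can be tested by trying all linearly independent sets of rows. If it holds, the objective is a function of $By$. We may then keep a maximal independent set of columns and fix the other variables at zero. There are at most $k^m$ dual feasible bases. Each gives an affine function of $s$ that is optimal on the closed interval where it is feasible, and these intervals cover $D$. □

Since the intervals are closed, the optimal value is continuous on $D$. So is the optimal solution, if it is unique.

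## 3. Myopic Case

We first study a problem about maps of the real line. For $i=1,\dots,n$, let $D_i$ be a nonempty closed interval, possibly unbounded, and let $f_i,r_i:D_i\to R$ be continuous. Let $E_i\subseteq D_i$ be a nonempty finite set containing the finite endpoints of $D_i$. The components of $D_i\setminus E_i$ are called *branches*. We assume that $f_i$ and $r_i$ are given by affine formulas on each branch, and we put $N=\sum_i|E_i|$.

The *orbit problem* (OP) is

$$\max\ \sum_{i=1}^n r_i(\xi_{i-1}),\qquad\text{s.t.}\quad \xi_{i-1}\in D_i,\quad \xi_i=f_i(\xi_{i-1}),\quad i=1,\dots,n.$$

By Example 2.1, backward dynamic programming can generate exponentially many pieces. We therefore work forward. Let $W_0\equiv0$ and

$$W_i(t)=\sup\{W_{i-1}(s)+r_i(s)\mid s\in D_i,\ f_i(s)=t\}, \tag{3}$$

where the supremum of the empty set is $-\infty$. The optimal value of (OP) is $\sup_tW_n(t)$. Define

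$$C_0=\varnothing,\qquad C_i=f_i\big((C_{i-1}\cap D_i)\cup E_i\big).$$

Then $|C_i|\le N$. The components of $R\setminus C_i$ are called the *gaps* of $C_i$.

**Theorem 3.1.** On each gap of $C_i$, the function $W_i$ is either identically $-\infty$ or finite, convex, and piecewise affine. The total number $M_i$ of its breakpoints inside the gaps is at most $N(N+1)$.

**Proof.** We use induction, starting from $M_0=0$. Call a component of $D_i\setminus(C_{i-1}\cup E_i)$ a *cell*. Each cell is an open interval that lies in one branch and in one gap of $C_{i-1}$.

If $f_i$ is constant on a cell, it is constant on the closure of the branch containing that cell. This closure meets $E_i$, so the constant belongs to $C_i$. Otherwise, $f_i$ maps the cell affinely onto an open interval whose finite endpoints belong to $C_i$. Consequently, a gap $\Delta$ of $C_i$ is either contained in the image of a given cell or disjoint from it. Also, every preimage of a point of $\Delta$ lies in a cell on which $f_i$ is nonconstant. Hence, on $\Delta$,

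$$W_i=\max\big\{(W_{i-1}+r_i)\circ(f_i|_Z)^{-1}\ \big|\ Z\text{ a cell with }f_i(Z)\supseteq\Delta\big\}. \tag{4}$$

Distinct cells of one nonconstant branch have disjoint images, so (4) has at most $|E_i|+1$ terms. Discard those that are identically $-\infty$. If none remains, then $W_i\equiv-\infty$ on $\Delta$.

Suppose that $q\ge1$ terms remain. By induction, they are convex and piecewise affine. Let them have $\kappa_1,\dots,\kappa_q$ breakpoints in $\Delta$. Then, on $\Delta$, the function $W_i$ is a maximum of $\sum_j(\kappa_j+1)$ affine functions. It is therefore convex, and its number of breakpoints there is at most

$$\sum_j\kappa_j+q-1\le\sum_j\kappa_j+|E_i|.$$

Each breakpoint counted by $\kappa_j$ is the image of a breakpoint of $W_{i-1}$ in the corresponding cell. A point lies in at most one cell and has only one image. Thus each breakpoint of $W_{i-1}$ is counted at most once as $\Delta$ ranges over all gaps. There are at most $N+1$ gaps, so

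$$M_i\le M_{i-1}+(N+1)|E_i|.$$

Summing these inequalities completes the proof. □

Following the forward images of the ends of the branches is a classical device in interval dynamics; see Hofbauer (Ref. 11). A forward recursion was also used by Papadopoulos and Wornell (Ref. 12) to estimate orbits of tent maps. Theorem 3.1 adds that, for arbitrary maps and rewards, the best reward is convex between these images and its breakpoints are never duplicated.

**Theorem 3.2.** With $O(nN^2\log N)$ arithmetic operations and comparisons, on numbers of polynomial size, one can find an optimal solution of (OP) or determine that it is infeasible or unbounded.

**Proof.** Call the points of $C_i$ and the breakpoints inside its gaps the *knots* of $W_i$. We store the $O(N^2)$ knots in order, the values at the knots, and the formula on each remaining interval. Given these data for $W_{i-1}$, formula (4) involves $O(N^2)$ affine functions over all gaps together. Their upper envelopes are found by sorting, in $O(N^2\log N)$ operations.

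For $t\in C_i$, we evaluate (3) directly. The set $f_i^{-1}(t)$ consists of points of $E_i$, at most one point of each nonconstant branch, and the closures of some constant branches. The single points require $O(N^2)$ binary searches in all.

To treat a constant branch, notice that $W_{i-1}$ is upper semicontinuous. Indeed, it is the maximum of finitely many value functions of linear programs, one for each sequence of closed branches; here a one-point domain counts as a closed branch. Hence, on the closure of a branch, either $W_{i-1}+r_i$ tends to $+\infty$ along an unbounded piece, or it attains its supremum at a knot or an endpoint. One pass through the stored data treats all constant branches.

The same inspection gives $\sup W_n$ and, when it is finite, a maximizing knot $\xi_n$. We then recover $\xi_{n-1},\dots,\xi_0$ by choosing maximizers in (3) among the candidates just described.

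It remains to bound the numbers. A stored affine formula results from composing, along one sequence of nonconstant branches, the inverses of the $f_j$, and adding the rewards. It therefore has polynomial size. So does each knot, since it is either a forward image of a point of some $E_j$ or the intersection of two stored formulas. Finally, a finite value at a knot is the total reward of an orbit recovered as above. Each point of that orbit arises from a knot or a point of some $E_j$ by at most $n$ inverse branches, so this value has polynomial size too. □

We can now solve Benson's problem.

**Theorem 3.3.** Fix $m$. For problem (LMPP) with $\rho\le1$ and Assumption U1, there is a strongly polynomial algorithm that finds an optimal solution or determines that the problem is infeasible or unbounded. The number of levels and the numbers of constraints are part of the input.

**Proof.** Apply Lemma 2.1. For each $i\ge2$, apply Lemma 2.2 to

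$$\max\{\langle a^{ii},y\rangle\mid B^{ii}y\le b^i-sv^i\}.$$

Either $s_{i-1}$ takes all real values or $v^i=0$. Hence, by Assumption U1, this program has a unique optimal solution $y_i(s)$ for every $s$ in its feasibility interval $D_i$. If its dual is infeasible, then $D_i$ must be empty. If $D_i$ is empty, so is $F$. Otherwise, put

$$f_i(s)=\alpha_is+\langle w^i,y_i(s)\rangle,\qquad r_i(s)=\langle a^{1i},y_i(s)\rangle.$$

For the leader, put $f_1(s)=s$ and

$$r_1(s)=\max\{\langle a^{11},y\rangle\mid B^{11}y\le b^1,\ \langle w^1,y\rangle=s\}.$$

Let $D_1$ be the feasibility interval of this program; again, $F$ is empty if $D_1$ is. If the dual of this program is infeasible, the leader can increase his objective without bound while keeping $s_1$ fixed. Problem (LMPP) is then unbounded whenever it is feasible, and we replace $a^{11}$ by zero to test feasibility. Thus Lemma 2.2 supplies $r_1$.

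A vector $x$ lies in $F$ exactly when $B^{11}x^1\le b^1$ and, for each $i\ge2$, we have $s_{i-1}\in D_i$ and $x^i=y_i(s_{i-1})$. Therefore (LMPP) is equivalent to (OP), with $\xi_0=\xi_1=s_1$. Let $E_i$ consist of the finite endpoints of the intervals from Lemma 2.2, or of the point zero if there are none. Then $N=O(\sum_i(k_i+2)^m)$, and Theorem 3.2 applies. □

Theorem 4.3 of Ref. 1 characterizes unboundedness by a family of linear programs that can be exponentially large. For the present class, Theorem 3.3 gives a polynomial test.

**Remark 3.1.** The bound on $m$ serves only to compute the functions of the individual planners. For planners of any size, once these functions are given explicitly, the running time is polynomial in the *sum* of their sizes. The joint response can be as large as their product.

## 4. Anticipatory Case

In problem (AMPP), a follower no longer solves a linear program. His payoff includes a function of the state that he passes on, and this function may be nonconcave, with exponentially many pieces. We begin by analyzing one such planner.

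Let $Q$ be a nonempty polytope whose points are written $z=(s,y)$. Call $s\in R$ the *abscissa* of $z$. Let $J$ be the interval of abscissas of $Q$, and let $Q(s)$ be the section of $Q$ at $s$. Let $c$ and $t$ be linear functions of $z$, and call $t(z)$ the *height* of $z$. Let $G$ be continuous and piecewise affine on $t(Q)$.

In Lemmas 4.1–4.3, we assume that, for each $s\in J$, the function

$$\Psi(z)=c(z)+G(t(z))$$

has exactly one maximizer $z(s)$ on $Q(s)$. We put $f(s)=t(z(s))$.

Between consecutive abscissas of vertices, $Q(s)$ is a Minkowski convex combination of the two end sections. Thus $Q(s)$ varies continuously with $s$. By the maximum theorem (see Ref. 16), the unique maximizer of a continuous function over a continuously varying compact set is continuous. Hence $z(\cdot)$ is a continuous path.

**Lemma 4.1.** Let $\Phi$ be the face of $Q$ that contains $z(s)$ in its relative interior. Then a point of $\Phi$ is determined by its abscissa and height. Moreover, either $z(s)$ is the only point of $\Phi$ with abscissa $s$, or $f(s)$ is a breakpoint of $G$.

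**Proof.** Suppose that $d\ne0$ is parallel to $\Phi$ and has abscissa zero. Then $z(s)+\varepsilon d\in Q(s)$ for all small $|\varepsilon|$. By uniqueness, $\Psi$ cannot be affine in $\varepsilon$ near zero. Hence $t(d)\ne0$, and $f(s)$ is a breakpoint of $G$. Both assertions follow. □

A *slab* is an open interval $S=(\sigma,\sigma')$ between consecutive abscissas of vertices of $Q$. Fix a slab.

- A *rail* is an edge of $Q$ having a point with abscissa in $S$. It spans the whole slab, and its height is an affine function of $s$. We call the rail increasing or decreasing if this function has positive or negative slope. Distinct rails are disjoint over $S$.
- A *panel* is a two-dimensional face of $Q$ that has a point with abscissa in $S$ and whose points are determined by their abscissas and heights. Over $S$, it is bounded by a lower and an upper rail, with heights $\lambda(s)<\mu(s)$.
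- A *chord* is the set of all relative interior points of a panel that have one given height and have abscissa in $S$.

**Lemma 4.2.** Over $S$, the path $z(\cdot)$ consists of finitely many arcs, which are alternately chords and parts of rails; a part of a rail may be a single point. No rail is used twice. If the path contains a chord, then either all rails used are increasing or all are decreasing. In the increasing case, each chord lies below the rail that precedes it and above the rail that follows it.

**Proof.** By Lemma 4.1, each $z(s)$ with $s\in S$ lies on a rail or on one of the finitely many chords whose heights are breakpoints of $G$. These chords are pairwise disjoint, and their ends over $S$ lie on rails. By continuity, once the path is on a chord, it follows that chord in both directions until it meets a rail or leaves the slab. Between chords it stays on one rail, because the rails are disjoint. This proves the first assertion.

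Suppose that a chord starts on a rail, as $s$ increases. This rail bounds the panel of the chord, and its height is not constant, since $\lambda<f<\mu$ along the chord. It is the upper rail if it is increasing, and the lower rail if it is decreasing. Similarly, a rail on which a chord ends has nonconstant height. It is the lower rail if it is increasing, and the upper rail if it is decreasing.

A chord cannot start and end on the same rail. Hence a chord that joins two rails leads either from an increasing upper rail to an increasing lower rail, or from a decreasing lower rail to a decreasing upper rail. Thus all rails used have slopes of one sign. In the increasing case, each rail lies strictly below its predecessor throughout $S$. In the decreasing case, it lies strictly above. In either case, no rail is used twice. □

The path therefore has few chords. The next result locates them among the possibly very many breakpoints of $G$. On a panel $T$, we can write $c=\beta s+\gamma t+\delta$ for unique constants $\beta,\gamma,\delta$. Put

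$$g_T(t)=\gamma t+G(t),\qquad I_T=\bigcup_{s\in[\sigma,\sigma']}[\lambda(s),\mu(s)].$$

The set $I_T$ is a compact interval.

**Lemma 4.3.** If the path contains a chord of $T$ of height $\tau$, then $\tau$ is the unique global maximizer of $g_T$ on $I_T$.

**Proof.** Let $z_0=z(s_0)$ lie on the chord. Put $K=c-\beta s-\gamma t-\delta$, an affine function that vanishes on $T$.

We first show that $K\le0$ on $Q$. Given $z\in Q$, let $z'$ be the point of the affine hull of $T$ with the same abscissa and height as $z$. For small $\varepsilon>0$, the point

$$z_0+\varepsilon(z-z')=\varepsilon z+(1-\varepsilon)\Big[z_0+\frac{\varepsilon}{1-\varepsilon}(z_0-z')\Big]$$

lies in $Q$, since the point in brackets lies in $T$. It has the same abscissa and height as $z_0$, and its value of $\Psi$ is $\Psi(z_0)+\varepsilon K(z)$. Hence $K(z)\le0$.

Now let $s\in[\sigma,\sigma']$. On $Q(s)$, the function $\Psi$ differs from $K+g_T\circ t$ by a constant. As we move from $z(s)$ along a segment to a point of $T\cap Q(s)$, the function $K$ does not decrease, whereas $\Psi$ is strictly smaller than at $z(s)$. Therefore

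$$g_T(t)<g_T(f(s))\quad\text{if }t\ne f(s)\text{ and }t\in\operatorname{conv}\{f(s),\lambda(s),\mu(s)\}. \tag{5}$$

Replacing $t$ by $-t$ and reflecting $G$ if necessary, we may assume that all rails used are increasing. Then $f$ is nondecreasing on $[\sigma,\sigma']$. On the chord we have $\lambda<f<\mu$. By Lemma 4.2, we have $f\le\lambda$ after the chord and $f\ge\mu$ before it. Thus

$$f(s)<\mu(s)\ \text{ for }s\in[s_0,\sigma'),\qquad f(s)>\lambda(s)\ \text{ for }s\in(\sigma,s_0].$$

By (5) and the first inequality, the piecewise affine function $g_T$ has a negative right derivative at every point of $[\tau,f(\sigma'))$. It is therefore strictly decreasing on $[\tau,f(\sigma')]$. By the second inequality, it is likewise strictly increasing on $[f(\sigma),\tau]$.

Finally, let $t\in I_T$, say $t\in[\lambda(s),\mu(s)]$. Using (5) once more, we obtain

$$g_T(t)\le g_T(f(s))\le g_T(\tau),$$

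with equality throughout only if $t=f(s)=\tau$. □

We return to problem (AMPP), with $\rho\le1$ and Assumption U2. Let $J_i=s_i(X)$, a compact interval. Define

$$t_i(s,y)=\alpha_is+\langle w^i,y\rangle,$$

$$Q_i=\{(s,y)\mid s\in J_{i-1},\ B^{ii}y\le b^i-sv^i,\ t_i(s,y)\in J_i\}.$$

Given $(s,y)\in Q_i$, choose $x,\bar x\in X$ with $s_{i-1}(x)=s$ and $s_i(\bar x)=t_i(s,y)$. By Lemma 2.1,

$$(x^1,\dots,x^{i-1},y,\bar x^{i+1},\dots,\bar x^n)\in X.$$

Hence $Q_i$ is the image of $X$ under $x\mapsto(s_{i-1}(x),x^i)$. In particular, it is a polytope whose abscissas fill $J_{i-1}$.

**Theorem 4.1.** Let $\rho\le1$, and let Assumption U2 hold. There are continuous functions $y_i:J_{i-1}\to R^{m_i}$, $i=2,\dots,n$, with graphs in $Q_i$, such that

$$F_i=\{x\in X\mid x^j=y_j(s_{j-1}(x))\text{ for all }j\ge i\}.$$

The function $y_i$ is piecewise affine, with at most $3(k_i+4)^{2m_i+1}$ pieces.

**Proof.** We use backward induction. Starting from a state $t\in J_i$ and applying $y_{i+1},\dots,y_n$ in turn produces a vector $Y_i(t)=(x^{i+1},\dots,x^n)$. The function $Y_i$ is continuous and piecewise affine, and so is

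$$G_i(t)=\sum_{j>i}\langle a^{ij},x^j\rangle.$$

For $i=n$, the vector $Y_n$ is empty and $G_n=0$.

Fix $x\in X$, and let $s=s_{i-1}(x)$. The points of $F_{i+1}$ that share the first $i-1$ blocks of $x$ are exactly

$$\big(x^1,\dots,x^{i-1},y,Y_i(t_i(s,y))\big),\qquad(s,y)\in Q_i.$$

Planner $i$ therefore solves

$$\max\{\langle a^{ii},y\rangle+G_i(t_i(s,y))\mid(s,y)\in Q_i\}. \tag{6}$$

A solution $y_i(s)$ exists by compactness and is unique by Assumption U2. Thus Lemmas 4.1–4.3 apply.

The polytope $Q_i\subseteq R^{m_i+1}$ is defined by $k_i+4$ inequalities. It has at most $(k_i+4)^{m_i+1}$ vertices and at most $(k_i+4)^{m_i}$ edges. By Lemma 4.2, each slab contributes at most $2(k_i+4)^{m_i}+1$ pieces, and the bound follows. □

This bound involves neither $n$ nor the sizes of the later planners. Each response thus has a short description, even when $G_i$ does not. Theorem 3.2 allows us to compute the response without ever listing the pieces of $G_i$.

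**Theorem 4.2.** Fix $m$. For problem (AMPP) with $\rho\le1$ and Assumption U2, an optimal solution and all of the responses $y_2,\dots,y_n$ can be computed in polynomial time. The number of levels and the numbers of constraints are part of the input.

**Proof.** Compute the intervals $J_i$ by linear programming. Since $m$ is fixed, the vertices, slabs, rails, and panels of each $Q_i$ can be listed in polynomial time.

*A subroutine.* Suppose that $y_{i+1},\dots,y_n$ are known. Let $r$ be an explicitly given continuous piecewise affine function on a compact interval $I\subseteq J_i$. Maximizing $r+G_i$ over $I$ is an orbit problem. Its first stage has domain $I$, the identity map, and reward $r$. For each $j>i$, it has a stage with domain $J_{j-1}$, map $s\mapsto t_j(s,y_j(s))$, and reward $\langle a^{ij},y_j(s)\rangle$. Theorem 3.2 solves this problem.

In particular, we can solve (6) for any given $s$. For this we take

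$$r(t)=\max\{\langle a^{ii},y\rangle\mid(s,y)\in Q_i,\ t_i(s,y)=t\},$$

which is supplied, with its optimal solutions, by Lemma 2.2.

*The algorithm.* For $i=n,\dots,2$, perform the following steps.

1. For each slab $S$ of $Q_i$ and each of its panels $T$, use the subroutine to find a maximizer $\tau_T$ of $g_T$ on $I_T$.
2. Form the set $P_i$ consisting of the abscissas of the vertices of $Q_i$ and, for each pair $(S,T)$, the points of $S$ at which a rail of $T$ of nonconstant height has height $\tau_T$.
3. Solve (6) at each point of $P_i$, and interpolate linearly.
4. Retain only the breakpoints and endpoints of the resulting function, with its values there.

By Lemma 4.3, the set $P_i$ contains the abscissas of the ends of all chords used by the path. By Lemma 4.2, $y_i$ is affine between consecutive points of $P_i$. Hence the interpolation yields $y_i$ exactly. Finally, solve (6) for $i=1$ and $s=0$, and apply $y_2,\dots,y_n$. This gives a point of $F_1$.

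*Size of the numbers.* There are polynomially many calls to the subroutine, and, by Theorem 4.1, each has polynomially many branches. We must show that the sizes of the numbers retained in Step 4 do not compound from level to level.

The data of each $Q_i$, its vertices, and the height functions of its rails have encoding size at most some $L$ that is polynomial in the input size. For the analysis only, define $\Omega_n=\varnothing$. Let $\Omega_{i-1}$ consist of the abscissas of the vertices of $Q_i$ and all numbers $h^{-1}(\tau)$, where $\tau\in\Omega_i$ and $h$ is a nonconstant height function of a rail of $Q_i$. Every element of these sets has size $O(nL)$.

We claim that all breakpoints of $Y_i$, and hence of $G_i$, lie in $\Omega_i$. This is trivial for $i=n$. Assume it for some $i\ge2$, and let $s\in J_{i-1}\setminus\Omega_{i-1}$. Then $s$ lies in a slab. No chord of the path has an end at $s$, because such a chord has its height in $\Omega_i$ and meets only rails of nonconstant height. So, near $s$, the path stays on one chord or one rail, and both $y_i$ and its height $f$ are affine there. Either $f$ is constant near $s$, or it is a nonconstant height function of a rail, in which case $f(s)\notin\Omega_i$. In both cases, $Y_{i-1}=(y_i,Y_i\circ f)$ is affine near $s$. This proves the claim.

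Thus every abscissa $s$ retained in Step 4 lies in $\Omega_{i-1}$. By Lemma 4.1, the point $(s,y_i(s))$ is determined by its active constraints in $Q_i$, its abscissa, and possibly a height in $\Omega_i$. Its size is therefore bounded by a polynomial that does not depend on $i$. □

As a small illustration, let $|x_1|\le3$, $|x_2-x_1|\le1$, and $|x_2|\le x_3\le4$, and let both followers minimize $x_3$. The second planner chooses the point of $[x_1-1,x_1+1]$ nearest to zero. His response follows the upper rail, crosses the only panel at height zero, and then follows the lower rail. No myopic objective on this planner's constraints has this response as its unique solution.

## 5. Role of the Assumptions

We now show that neither algorithm extends to rank two, to planners of unrestricted size, or to nonunique responses, unless P = NP.

The construction in part (a) below keeps a sequence of choices in one register and a partial sum in another. Bazille, Bournez, Gomaa, and Pouly (Ref. 13) used this idea for piecewise affine maps of the plane. Part (b) is essentially due to Sugishita and Carvalho (Ref. 6), as is the device of merging objectives by weights. We include the short argument in order to verify the uniqueness assumptions.

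**Theorem 5.1.** Problem (LMPP) under Assumption U1 and problem (AMPP) under Assumption U2 are both NP-hard in each of the following cases:

(a) $\rho\le2$ and $m=1$;

(b) $n=2$ and $m_1=1$, so that $\rho\le1$, with $m_2$ unrestricted.

**Proof.** We reduce from the NP-complete partition problem (Ref. 17): given positive integers $A_1,\dots,A_q$, decide whether $\sum_j\pm A_j=0$ for some choice of signs.

(a) The leader chooses $u_0\in[-2^q,2^q]$. For $j=1,\dots,q$, three successive followers minimize $p_j$, $p_j'$, and $u_j$, respectively, subject to

$$p_j\ge|u_{j-1}+1|,\qquad p_j'\ge|u_{j-1}-1|,\qquad u_j\ge|u_{j-1}|-2^{q-j}.$$

A last follower minimizes $e$ subject to

$$e\ge|u_q|,\qquad e\ge\Big|\sum_jA_j(p_j-p_j')\Big|.$$

The leader maximizes $-e$. After any level, the remaining constraints depend on earlier variables only through the latest $u_j$ and one partial sum. Hence $\rho\le2$.

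Rename the variables $x_1,\dots,x_n$, and write the constraints of follower $i$ as $x_i\ge\psi_i(x_1,\dots,x_{i-1})$. Let $\Lambda=2+2\sum_jA_j$, and add the bounds $x_i\le2^q\Lambda^{i-1}$. Then $X$ is compact, and every choice satisfying the constraints of the first $i$ levels extends to a point of $X$. In both models, therefore, the unique response of follower $i$ is $x_i=\psi_i$. Both assumptions hold.

By Example 2.1, if $u_q=0$, then $p_j-p_j'=2\operatorname{sign}u_{j-1}$, and all sign patterns occur. The optimal value is thus zero exactly when the partition problem has a solution.

(b) Give $x_2,\dots,x_n$ to one follower, together with all of the constraints above. Let him minimize $\sum_{i\ge2}\varepsilon^ix_i$, where $\varepsilon=1/(2\Lambda+2)$. For a given $x_1\in[-2^q,2^q]$, let $\bar x$ be the response in part (a), and let $\bar x+d$ be any other point of $X$ with $d_1=0$.

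Each $\psi_i$ is $\Lambda$-Lipschitz in the $\ell_1$ norm. Hence $d_i\ge-\Lambda\sum_{j<i}|d_j|$, and so $d_i\ge|d_i|-2\Lambda\sum_{j<i}|d_j|$. It follows that

$$\sum_i\varepsilon^id_i\ge\Big(1-\frac{2\Lambda\varepsilon}{1-\varepsilon}\Big)\sum_i\varepsilon^i|d_i|>0.$$

Thus $\bar x$ is the unique response, and the optimal value is as in part (a). □

In Ref. 1, uniqueness serves to make the leader's decision determine the outcome. Our last result shows that it also governs the complexity.

**Theorem 5.2.** Suppose that $m=1$, that $X$ is nonempty and compact, and that $B^{ij}=0$ for $j<i-1$, so that $\rho\le1$. Without the uniqueness assumptions, (LMPP) is NP-hard and (AMPP) is PSPACE-hard.

**Proof.** Take a quantified Boolean formula in conjunctive normal form with at most three literals per clause. Deciding its truth is PSPACE-complete, and it is NP-complete if all quantifiers are existential (Ref. 17).

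We encode the formula by primes, as in the usual reduction to the subset product problem. Assign the $l$th prime $\pi_l$ to the $l$th clause, and let $\Theta=\prod_l\pi_l^3$. Define a game in which move $j$ selects one of two factors $\theta_j^+,\theta_j^-$. For each Boolean variable, in order, there is a move belonging to the player of its quantifier. Its factors are the products of the primes of the clauses containing the positive and the negative literal, respectively. Then, for each clause $l$, there are two existential moves with factors $\pi_l$ and $1$. The formula is true exactly when the existential player can force the product of the selected factors to equal $\Theta$.

Let there be $q$ moves, and put $R_j=\prod_{l\le j}\max\{\theta_l^+,\theta_l^-\}$, with $R_0=1$. The leader's variable is fixed at $p_0=1$. For each $j$, one planner chooses $u_j\in[-p_{j-1},p_{j-1}]$. The next minimizes $p_j$ subject to

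$$\max\{\theta_j^+u_j,-\theta_j^-u_j\}\le p_j\le R_j.$$

A last planner minimizes $e$ subject to $|p_q-\Theta|\le e\le R_q+\Theta$. The constraints have the required form, and every choice satisfying the constraints of the first $i$ levels extends to a point of $X$. When $p_j$ is minimal, the linear function

$$\ell_j=\frac{2p_j-(\theta_j^+-\theta_j^-)u_j}{\theta_j^++\theta_j^-}$$

equals $|u_j|$. If, in addition, $u_j=\pm p_{j-1}$, then $p_j=\theta_j^\pm p_{j-1}$.

For (LMPP), let all quantifiers be existential. Give the planners who choose the $u_j$ the zero objective, and let the leader maximize $-e-\sum_j(p_{j-1}-\ell_j)$. This function is nonpositive on $F$, and it attains zero exactly when the formula is true.

For (AMPP), let the leader maximize $-e$, and put $M=R_q+1$. Let the planner who chooses $u_j$ maximize $M\ell_j-e$ for an existential move and $M\ell_j+e$ for a universal move. Define $V_q(p)=|p-\Theta|$. Let $V_{j-1}(p)$ be the smaller of the two numbers $V_j(\theta_j^\pm p)$ for an existential move, and the larger for a universal move. Then $V_j$ has Lipschitz constant at most $R_q/R_j$.

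We claim that, once $p_j$ is chosen, optimal continuations exist and all of them give $e=V_j(p_j)$. This is clear for $j=q$. If it holds for $j$, the payoff from choosing $u_j$ is

$$M|u_j|\mp V_j\big(\max\{\theta_j^+u_j,-\theta_j^-u_j\}\big).$$

The second term has Lipschitz constant less than $M$. The payoff is therefore strictly increasing in $|u_j|$ on each side of zero. Hence $u_j=\pm p_{j-1}$, with a sign that attains $V_{j-1}(p_{j-1})$. This proves the claim for $j-1$.

The optimal value is thus $-V_0(1)$, which is zero exactly when the formula is true. □
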